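# Covering Numbers for Horizon-Free POMDP Planning: A Threshold at Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering-number bounds for POMDP planning use a radius that shrinks as the horizon grows, so they give nothing as the discount factor tends to one. We determine when the horizon can be removed. If beliefs are compared in Hilbert's projective metric, a single packing of radius $\delta$ approximates the normalized optimal value within $O(\delta\,\mathcal C(\delta/2))$ for *every* discount factor, where $\mathcal C$ is the covering number. Given a bound $\mathcal C(\delta)\le K\delta^{-d}$ with fixed $d<1$, near-optimal controllers can be computed in polynomial time. This includes average-reward and goal problems, for which approximation is undecidable in general. The threshold is sharp: approximation is undecidable for every $d>1$, and no algorithm improves our error bound by more than a constant factor. We also determine the thresholds for the $L^1$ metric and for unobservable POMDPs.

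## 1. Introduction

Point-based algorithms solve partially observable Markov decision processes (POMDPs) by letting a few beliefs stand for many. Hsu et al. (2007) explained their success through the *covering number* of the reachable belief space. Zhang et al. (2014) showed that it suffices to cover the smaller space reachable under heuristics.

These guarantees weaken as the horizon $H=1/(1-\gamma)$ grows. Their proofs charge an error $\delta$ at every step, so a fixed normalized accuracy requires a radius of order $1/H$. Zhang et al. (2014, Section 6) found their theoretical radius too small to use and started their experiments at $\delta=0.5$. Without discounting, the analysis fails altogether, and approximating the value becomes undecidable (Madani et al., 2003).

We ask whether a small covering number makes planning easy *regardless of the horizon*. The answer depends on the exponent $d$ in a bound $\mathcal C(\delta)\le K\delta^{-d}$. Table 1 gives the critical exponents. Below them, the value of a goal problem can be approximated to any accuracy, given $K$. Above them, approximation within a fixed constant is undecidable.

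*Table 1. Critical covering dimensions.*

| | Projective metric | $L^1$ metric |
|---|---|---|
| General POMDPs | **1** | 0 |
| Unobservable POMDPs | $\infty$ | **1** |

Below the two bold entries, planning takes polynomial time for every discount factor and for average reward. For discounted problems, only a search space reduced by heuristics needs to be covered.

The key idea is to charge the error once per *region* of the belief space, however often that region is visited. Link any two beliefs at distance at most $\delta$. The Bayes update does not expand projective distances, so it maps linked components into linked components, and rounding errors cannot leave a component. Within a component, observation probabilities differ by a small multiplicative factor, whose effect on the value does not grow with time. The total error is controlled by the sum of the components' diameters, which is $O(\delta^{1-d})$.

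## 2. Preliminaries

A POMDP is a tuple $(S,A,Z,T,\Omega,R,\gamma)$ with finite state, action and observation sets, together with an initial belief $b_0$. All data are rational and written in binary, and rewards lie in $[0,1]$. Taking action $a$ at belief $b$ produces observation $z$ with probability $Pr(z|b,a)$ and leads to the belief $\tau(b,a,z)$. The POMDP is *unobservable* if $|Z|=1$.

We normalize values to $[0,1]$:
$$V^\pi(b)=(1-\gamma)\,\mathbf E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big].$$
The optimal functions $V^*$ and $Q^*$ are normalized in the same way. For $\gamma=1$, we define $V^*$ as the limit of the discounted values. This limit exists and equals the long-run average value (Rosenberg et al., 2002). In a *goal problem*, the reward is 1 at an absorbing goal state and 0 elsewhere. Its value at $\gamma=1$ is the supremum probability of reaching the goal.

**Definition 1.** *The covering number $\mathcal C(\delta)$ of a set is the least number of closed balls of radius $\delta$ that cover it. Its packing number $\mathcal P(\delta)$ is the largest size of a subset whose pairwise distances exceed $\delta$. The set has dimension at most $d$ with constant $K$ if $\mathcal C(\delta)\le K\delta^{-d}$ for all $\delta\in(0,1]$.*

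We use the standard inequality $\mathcal P(\delta)\le\mathcal C(\delta/2)$.

**Definition 2.** *The projective distance between beliefs with the same support is*
$$\rho(b,b')=\ln\max_s\frac{b(s)}{b'(s)}+\ln\max_s\frac{b'(s)}{b(s)},$$
*where $s$ ranges over that support. Beliefs with different supports are at infinite distance.*

If the positive entries of all beliefs in a set are bounded away from zero, the projective and $L^1$ metrics give that set the same dimension. Otherwise its projective covering number is infinite.

## 3. Related Work

Hsu et al. (2007) and Zhang et al. (2014) proved planning bounds polynomial in $L^1$ covering numbers. Covering numbers have also been used in POMDP learning (Zhang et al., 2012; Zhu & Lu, 2026).

Without discounting, finite-memory policies are near-optimal (Chatterjee et al., 2022), but no computable bound on their size exists in general. Approximation algorithms are known for ergodic unobservable POMDPs (Chatterjee et al., 2024), revealing POMDPs (Asadi et al., 2026), and posterior-deterministic goal problems (Fijalkow et al., 2026). These classes restrict how information is gained or lost. Our condition restricts only the size of the search space, and it does not subsume them. To our knowledge, no threshold in the covering dimension was previously known.

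We use several established ideas. Nonnegative matrices do not expand the projective metric (Birkhoff, 1957), and Platzman (1980) used a related contraction for undiscounted POMDPs. Horizon-free stability under multiplicative perturbations goes back to Freidlin & Wentzell (1984), and to Solan (2003) for controlled processes. Lemma 3 is a state-by-state version of it. Theorem 2 uses the quadratic potential and gap arguments of consensus theory (Nedić et al., 2009; Touri & Nedić, 2014). Our reductions repeat rounds that are rarely decisive, as in Freivalds (1981) and Condon & Lipton (1989). Chistikov et al. (2022) connected ratios of weighted automata to transcendental number theory, which motivates Theorem 5.

## 4. Complexity of Horizon-Free POMDP Planning

In Theorems 1 and 3, $\rho$ is the projective metric. For unobservable POMDPs, it may instead be the $L^1$ metric.

We allow efficiently computable heuristics $V^L\le V^*$ and $Q^U\ge Q^*$ that take values in $[0,1]$ and are 1-Lipschitz in $\rho$. A known default policy earns at least $V^L$. The blind-policy, QMDP and fast informed bounds (Hauskrecht, 2000) meet these conditions. Define
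$$\mathrm{gap}(b,a)=Q^U(b,a)-V^L(b).$$
For $0<\epsilon<1/2$, the search space $\mathcal R$ consists of the beliefs reachable from $b_0$ using only actions with $\mathrm{gap}(b,a)>\epsilon$. Unlike the rule of Zhang et al. (2014), this one involves neither $V^*$ nor the depth. From now on, $\mathcal C$ and $\mathcal P$ refer to $\mathcal R$. *Without heuristics* means $V^L=0$ and $Q^U=1$, in which case $\mathcal R$ is the whole reachable space.

**Theorem 1.** *Let $\gamma<1$, and suppose that $\delta\mathcal P(\delta)\le L\le\epsilon/6$. Then $V^*(b_0)$ can be approximated within $4\epsilon+12L$ in time polynomial in $\mathcal P(\delta)$ and the input size. Without heuristics, the error is at most*
$$12\,\delta\,\mathcal P(\delta)\le12\,\delta\,\mathcal C(\delta/2)$$
*for every $\delta>0$ with $\mathcal P(\delta)<\infty$ and every $\gamma\in(0,1]$.*

The proof needs four lemmas. The first lists the properties of the metric that we use.

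**Lemma 1.** *If $\rho(b,b')=r<\infty$, then:*

1. *$Pr(z|b,a)\le e^{r}Pr(z|b',a)$;*
2. *$|w\cdot b-w\cdot b'|\le r$ for all $w\in[0,1]^S$;*
3. *$\rho(\tau(b,a,z),\tau(b',a,z))\le r$ whenever $z$ is possible.*

*Proof.* Both maxima in Definition 2 are at least 1, so $b\le e^rb'$ coordinatewise. This gives the first claim. It also gives $w\cdot b-w\cdot b'\le(1-e^{-r})\,w\cdot b\le r$, and the second claim follows by symmetry. Next, $r$ is the least value of $\ln(c'/c)$ subject to $cb'\le b\le c'b'$. The unnormalized Bayes update is a nonnegative linear map and preserves these inequalities. Normalization does not change $c'/c$.

In the unobservable $L^1$ case, the first two claims are immediate, and the third holds because stochastic matrices do not expand $L^1$ distances. □

An *$r$-component* of a set is a connected component of the graph that joins its points at distance at most $r$.

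**Lemma 2.** *Any subset of $\mathcal R$ has at most $\mathcal P(r)$ $r$-components, and their diameters sum to at most $3r\mathcal P(r)$.*

*Proof.* Take a maximal $r$-packing of the subset. Assign each point to a packing point within distance $r$, which lies in the same component. Adjacent points are assigned to packing points within $3r$ of each other. A component containing $k\ge1$ packing points therefore has diameter at most $2r+3r(k-1)\le3rk$. Sum over the components. □

We now consider MDPs with $\gamma<1$ and rewards in $[0,1]$, in which every state also has a *stop* action with a terminal payoff in $[0,1]$. Let $M$ be a finite MDP of this kind, and give each state $i$ a tolerance $\eta_i\ge0$. An *$\eta$-copy* of $M$ is a countable MDP whose states are assigned to states of $M$, such that every state assigned to $i$ satisfies three conditions:

- It has the same actions as $i$.
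- Its rewards and stop payoff are within $\eta_i$ of those of $i$.
- For each action and each $j$, its probability of entering the states assigned to $j$ is within a factor $e^{\pm\eta_i}$ of the transition probability from $i$ to $j$.

**Lemma 3.** *The optimal value of a state in an $\eta$-copy differs from that of its assigned state by at most $2\sum_i\eta_i$. The same holds for the value of any deterministic stationary policy of $M$.*

*Proof.* First fix a stationary policy, and perturb the data of one state $i$ in the resulting finite chain. Starting from $j$, let $h_j$ be the expected discount factor at the first visit to $i$, counted as zero if there is no visit. Let $a_j$ be the expected normalized payoff collected before that visit. Thus $h_i=1$ and $a_i=0$. These numbers do not depend on the data at $i$, and
$$0\le a_j\le1-h_j,\qquad v(j)=a_j+h_jv(i).$$
So it suffices to bound the change in $v(i)$. If $i$ stops, this change is at most $\eta_i$. Otherwise, let $r$ and $(p_j)$ be its reward and transition probabilities. Solving the Bellman equation at $i$ gives $v(i)=X/(X+Y)$, where
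$$X=(1-\gamma)r+\gamma\sum_jp_ja_j,\qquad Y=(1-\gamma)(1-r)+\gamma\sum_jp_j(1-h_j-a_j).$$
Every term is nonnegative. Perturbing $(p_j)$ therefore changes $X$ and $Y$ by factors within $e^{\pm\eta_i}$. If either is zero, $v(i)$ is unchanged. Otherwise $\ln(X/Y)$ changes by at most $2\eta_i$, so $v(i)$ changes by at most $\eta_i/2$. Perturbing $r$ leaves $X+Y\ge1-\gamma$ fixed and changes $v(i)$ by at most $\eta_i$. Perturbing all states in turn thus changes every value by at most $2\sum_i\eta_i$.

Now let $v^+$ be the fixed point of the Bellman operator on the states of $M$ that maximizes over both actions and permitted perturbations. Lifted to the copy, $v^+$ is a supersolution of its Bellman equation, so it bounds the copy's optimal value from above. The permitted perturbations form compact sets, so $v^+$ is the value of one stationary policy with one fixed perturbation at each state. By the preceding paragraph, $v^+\le V_M^*+2\sum_i\eta_i$.

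The same argument with a fixed policy, maximizing or minimizing over perturbations, proves the second claim. Applying that claim to an optimal policy of $M$ gives the remaining lower bound. □

**Lemma 4.** *Deleting actions whose optimal $Q$-values exceed the local stop payoff by at most $c\ge0$ lowers optimal values by at most $c$.*

*Proof.* Let $D$ be the supremum loss. Where an optimal action is retained, the loss is at most $\gamma D$. Elsewhere, stopping loses at most $c$. Hence $D\le\max(\gamma D,c)$, and so $D\le c$. □

*Proof of Theorem 1.* We build one packing for all depths. Start with $P=\{b_0\}$. For each $p\in P$, *expand* every action with $\mathrm{gap}(p,a)>2\epsilon$, as follows. For each possible $z$, let $\mathrm{next}(p,a,z)$ be a point of $P$ within $\delta$ of $\tau(p,a,z)$. If there is none, insert $\tau(p,a,z)$ into $P$ and use it. The set $P$ is a $\delta$-packing of $\mathcal R$, so the process ends with $|P|\le\mathcal P(\delta)$.

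Let $M_P$ be the MDP on $P$ whose actions are the expanded ones, with their expected rewards. It moves to $\mathrm{next}(p,a,z)$ with probability $Pr(z|p,a)$ and has stop payoff $V^L(p)$. We return its optimal value at $b_0$, computed by linear programming. Every point of $P$ results from fewer than $|P|$ Bayes updates, so all numbers have polynomial length. (For exact projective comparisons, we take radii that are logarithms of rationals.)

For the analysis, consider the $\delta$-components $G$ of $\mathcal R$, which the algorithm does not need to know. By Lemma 2, their diameters sum to at most $3L$. Let $A(G)$ contain the actions whose gap exceeds $\epsilon$ throughout $G$. The gap varies by at most $6L\le\epsilon$ on $G$, so
$$a\notin A(G)\quad\Longrightarrow\quad\mathrm{gap}(b,a)\le2\epsilon\ \text{ for all }b\in G.\tag{1}$$
In particular, every action expanded at a point of $G$ belongs to $A(G)$.

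Fix $a\in A(G)$. By Lemma 1, the same observations are possible throughout $G$. For each of them, $\tau(\cdot,a,z)$ maps a chain in $G$ with steps of length at most $\delta$ to another such chain in $\mathcal R$. Hence *it maps all of $G$ into a single component*. When $a$ is expanded at $p\in G$, that component also contains $\mathrm{next}(p,a,z)$.

Form an MDP $M'$ on the disjoint union of $P$ and $\mathcal R$. Each state in $G$ has the actions $A(G)$ and the stop payoff $V^L$. Expanded actions at packing points behave as in $M_P$. All other actions lead to the true successor beliefs in $\mathcal R$. By Lemma 1, $M'$ is an $\eta$-copy of the finite MDP obtained by choosing one representative of each component, with $\eta_G=\operatorname{diam}G$. By Lemma 3, the two occurrences of $b_0$ in $M'$ have values within $12L$ of each other.

On $\mathcal R$, the value of $M'$ lies in $[V^*-2\epsilon,V^*]$, by (1) and Lemma 4. An unexpanded action at a packing point $p$ therefore has value at most $Q^*(p,a)\le V^L(p)+2\epsilon$ in $M'$. Deleting these actions gives $M_P$ and loses at most another $2\epsilon$. The total error is at most $4\epsilon+12L$.

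Without heuristics, no action is deleted, and only the term $12\delta\mathcal P(\delta)$ remains. The packing is then independent of $\gamma$, so we may let $\gamma\to1$. The limiting value of $M_P$ is its optimal average reward, which is also computable by linear programming (Puterman, 1994). □

For unobservable POMDPs, a finite projective cover suffices for computability in any dimension. Here we do not claim polynomial time.

**Theorem 2.** *Given an unobservable goal problem and an integer $K$ such that its reachable space has projective covering number $\mathcal C(1)\le K$, its undiscounted value can be approximated to any accuracy.*

*Proof.* Let $n=|S|$, let $p$ be the smallest positive transition probability, and let $\mu(b)$ be the smallest positive entry of $b$. One step lowers $\ln\mu$ by at most $\ln(1/p)$. Over the reachable space, $\ln\mu$ lies in $K$ intervals of length 2. Hence every reachable $b$ satisfies $\mu(b)\ge\theta:=\mu(b_0)(p/8)^K$.

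Let $T_w$ be the transition matrix of an action sequence $w$. The *graph* of $w$ at a reachable belief $b$ is bipartite on the supports of $b$ and $bT_w$, with an edge where $T_w(s,s')>0$. Every intermediate state has a predecessor and a successor. So when two sequences are concatenated, each resulting component joins one or more components from each of them. Thus a contiguous part of $w$ has at least as many components as $w$. If the numbers are equal, the components correspond one to one.

We prove the following claim by downward induction on $k$. There is a computable $\ell_k(\epsilon)$ such that any $w$ with at least $k$ components can be replaced by a sequence of length at most $\ell_k(\epsilon)$ with the same graph, changing the image of every distribution on the initial support by at most $\epsilon$ in $L^1$. The case $k=n+1$ is vacuous. The case $k=1$ proves the theorem, because it then suffices to enumerate the sequences of bounded length.

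Split $w$ greedily into shortest nonempty *blocks* with exactly $k$ components, followed by a remainder. The remainder, and each block without its last action, is either empty or has more than $k$ components. Choose $m$ with
$$(2/\theta)\big(1-\theta p/(2n^2)\big)^m\le\epsilon^2/4.$$
If there are more than $m$ blocks, replace the prefix before the last $m$ by a shortest sequence with the same graph. Its length is at most $2^{n^2}$. For any initial distribution, the resulting change $\sigma$ at the end of the prefix has total mass zero on each component.

Propagate $\sigma$ through the last $m$ blocks, alongside the original beliefs $b_t$. Put $h_t=\sigma_t/b_t$ and $E_t=\sum_sb_t(s)h_t(s)^2$. Initially $E_t\le2/\theta$. Each $h_{t+1}(s')$ is a weighted average of $h_t$ over the predecessors of $s'$, and
$$E_t-E_{t+1}=\sum_{s,s'}b_t(s)T(s,a_t,s')\big(h_t(s)-h_{t+1}(s')\big)^2.$$
At the start of a block with energy $E>0$, some state has $|h|\ge\sqrt E$. Its component has mean zero, so the sorted values of $h$ there have a gap of at least $\sqrt E/n$. This gap persists until descendants of its two sides meet, which happens within the block because the component is connected. That step reduces the energy by at least $\theta pE/(2n^2)$. After $m$ blocks, $\|\sigma_t\|_1\le\sqrt{E_t}\le\epsilon/2$.

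In either case, at most $m+1$ pieces remain to be shortened. Apply the induction hypothesis to each with accuracy $\epsilon/(2m+2)$. Graphs are preserved and errors add, so we may take
$$\ell_k(\epsilon)=2^{n^2}+(m+1)\big(\ell_{k+1}(\epsilon/(2m+2))+1\big).\qquad\square$$

## 5. Linked-Packing Planning

Theorem 1 computes a value. An optimal policy of $M_P$ may distinguish packing points in the same unknown component, and Lemma 3 does not give the same bound for such a policy. *Linked-Packing Planning* (LPP) avoids this by grouping the packing at a second, larger radius.

### 5.1. LPP Overview

**Algorithm 1** LPP$(\epsilon,\delta,L)$.

1. Build $P$ and $\mathrm{next}$ as in the proof of Theorem 1.
2. Set $\Delta=3L$. While the $\Delta$-components and $(\Delta+2\delta)$-components of $P$ differ, increase $\Delta$ by $2\delta$.
3. Call the $\Delta$-components *clusters*. For each cluster $c$, choose $p_c\in c$, and let $A(c)$ contain the actions expanded at every point of $c$.
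4. Build an MDP on the clusters. At $c$, use the actions $A(c)$ and the rewards, observation probabilities and stop payoff of $p_c$. On $(a,z)$, move to the cluster containing $\mathrm{next}(p_c,a,z)$.
5. Return an optimal stationary policy of this MDP.

The result is a finite-state controller that starts at the cluster of $b_0$. If it stops, the default policy takes over at the current belief.

### 5.2. Convergence

**Theorem 3.** *Under the assumptions of Theorem 1, LPP runs in time polynomial in $\mathcal P(\delta)$ and the input size. It ends with $3L\le\Delta\le5L$, and its policy $\pi$ satisfies*
$$V^*(b_0)-V^\pi(b_0)\le2\epsilon+24\,\Delta\mathcal P(\Delta).$$
*Without heuristics, this also holds for $\gamma=1$.*

*Proof.* Each iteration of Step 2 reduces the number of components. Hence $\Delta\le3L+2\delta|P|\le5L$, and the time bound follows.

Let $X_c$ be the union of the $\delta$-components of $\mathcal R$ that meet $c$. Each such component has diameter at most $3L\le\Delta$, so it meets only one cluster. The sets $X_c$ are therefore disjoint. Every point of $X_c$ is within $\eta_c=\operatorname{diam}c+\Delta$ of every point of $c$. With $L'=\Delta\mathcal P(\Delta)$, Lemma 2 gives $\sum_c\eta_c\le4L'$.

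Fix $a\in A(c)$ and a possible $z$. If $p,p'\in c$ are within $\Delta$, their images under $\mathrm{next}(\cdot,a,z)$ are within $\Delta+2\delta$. By Step 2, all these images lie in one cluster $c'$. Now take $b\in X_c$ and a point $p\in c$ in its $\delta$-component. The proof of Theorem 1 shows that $\tau(b,a,z)$ and $\mathrm{next}(p,a,z)$ share a $\delta$-component. Thus $\tau(b,a,z)\in X_{c'}$.

The true belief MDP on $\bigcup_cX_c$, with actions $A(c)$ and stop payoff $V^L$, is therefore an $\eta$-copy of the cluster MDP. By Lemma 3, the returned policy is within $16L'$ of optimal in this copy. An action outside $A(c)$ has gap at most $2\epsilon$ at some point of $c$, and so at most $2\epsilon+8L'$ throughout $X_c$. Lemma 4 gives the stated bound.

For $\gamma=1$ without heuristics, choose a stationary policy with optimal average reward in Step 5. Apply Lemma 3 to this policy and to the optimal values, and let $\gamma\to1$. □

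**Corollary 1.** *Fix $d<1$. Given $K$ such that $\mathcal R$ has dimension at most $d$ with constant $K$, a $26\epsilon$-optimal policy can be computed in time polynomial in $K$, $1/\epsilon$ and the input size. This holds for every $\gamma<1$, and for $\gamma=1$ without heuristics.*

*Proof.* We have $r\mathcal P(r)\le2Kr^{1-d}$ for $r\le1$. Choose
$$L\le\tfrac16\big(\epsilon/(2K)\big)^{1/(1-d)},\qquad\delta\le\big(L/(2K)\big)^{1/(1-d)},$$
each within a factor of two of its bound. Then $\delta\mathcal P(\delta)\le L\le\epsilon/6$ and $\Delta\mathcal P(\Delta)\le\epsilon$, and $\mathcal P(\delta)$ is polynomial in $K/\epsilon$. Apply Theorem 3. □

For example, let the state have a visible part and a hidden part. Suppose that each update acts on the hidden part, up to scaling, by the identity or by one of $q\ge2$ fixed positive matrices. Suppose also that these matrices contract projective distances by a factor $t<1/q$. The last $m$ non-identity updates determine the hidden belief within $O(t^m)$, so the dimension is at most $\ln q/\ln(1/t)<1$. The agent may still retain uncertainty indefinitely, and reaching the goal may take exponentially many steps.

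## 6. Lower Bounds

This section uses no heuristics. We consider three settings, each with a critical dimension $d_0$:

- **(A)** General POMDPs in the $L^1$ metric, with $d_0=0$.
- **(B)** Unobservable POMDPs in the $L^1$ metric, with $d_0=1$.
- **(C)** General POMDPs in the projective metric, with $d_0=1$.

### 6.1. Above the Critical Dimension

**Theorem 4.** *In each setting and for every $d>d_0$, there is a constant $K$ such that no algorithm approximates, within $1/40$, the undiscounted values of all goal problems of dimension at most $d$ with constant $K$.*

*Moreover, there is an absolute constant $c$ with the following property. For any rationals $0<\delta\le\ell\le1$, no algorithm approximates, within $\ell/40$, the undiscounted values of all goal problems with $\delta\mathcal P(\delta)\le c\ell$ in the projective metric.*

The second statement shows that the error $12\delta\mathcal P(\delta)$ in Theorem 1 is optimal up to a constant, even with unlimited running time.

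Our reductions start from a *test*. It consists of substochastic matrices $B_0,B_1$ on a finite set $I$, an initial distribution $\beta$, and nonnegative vectors $u,v$ with $u+v\le\mathbf 1$. For a binary word $w$, let $B_w$ be the corresponding matrix product, and define
$$f(w)=\beta B_wu,\qquad g(w)=\beta B_wv,\qquad\kappa=\sup_{w:\,f(w)+g(w)>0}\frac{f(w)}{f(w)+g(w)}.$$
Fix a rational $\lambda\in(0,1)$. For $\delta\in(0,1]$, let $m$ be the least integer with $\lambda^m\le\delta/4$, and put
$$\nu(\delta)=1+|\{w:|w|<m,\ B_w\ne0\}|.$$

**Lemma 5.** *From a test, $\lambda$, and a rational $\ell\in(0,1]$, we can construct in polynomial time:*

- *in setting (A), a goal problem with value $\kappa$ and $\mathcal C(\delta)=O(\nu(\delta))$;*
- *in setting (B), one with value $\kappa$ and $\mathcal C(\delta)=O(\nu(\delta)/\delta)$;*
- *in setting (C), one with value $(1+\ell\kappa)/(2+\ell\kappa)$ and $\mathcal C(\delta)=O((1+\ell/\delta)\nu(\delta))$.*

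*The implied constants are absolute.*

*Proof.* Each construction has absorbing goal and trap states.

**(A)** Use the states $I$ and an idle state, and start from $\beta$. Action $a\in\{0,1\}$ moves according to $\lambda B_a$ and sends the remaining mass to idle. It leaves idle fixed and reveals nothing. From $i\in I$, action $\#$ enters the goal with probability $u_i$, enters the trap with probability $v_i$, and otherwise restarts from $\beta$. From idle, it always restarts. The goal and trap are observed.

A round $w\#$ reaches the goal and trap with probabilities $\lambda^{|w|}f(w)$ and $\lambda^{|w|}g(w)$. No policy has value above $\kappa$, and repeating $w\#$ earns $f(w)/(f(w)+g(w))$. The value is thus $\kappa$.

Let $\beta_w$ be the belief after reading $w$ within a round. If $|w|\ge m$ or $B_w=0$, it is within $\delta/2$ of the idle belief. So the beliefs $\beta_w$ have a $\delta/2$-cover of size $\nu(\delta)$. Two more points cover the goal and trap.

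**(B)** Use two copies of $I\cup\{\text{idle}\}$, called sides 0 and 1, and start from $\beta$ on side 0. Actions 0 and 1 act within each side as above. Action $\#$ switches from side 0 to side 1 with probability $u_i$, or from side 1 to side 0 with probability $v_i$. Idle states do not switch. The action then restarts from $\beta$ on the resulting side. Action *end* sends side 1 to the goal and side 0 to the trap. Nothing is observed.

A round $w\#$ changes the mass $x$ on side 1 to
$$x'=x+\lambda^{|w|}\big((1-x)f(w)-xg(w)\big).\tag{2}$$
This map is nondecreasing and sends $\kappa$ to at most $\kappa$, so $x\le\kappa$ always holds. If $f(w)+g(w)>0$, its iterates converge to $f(w)/(f(w)+g(w))$. The value is therefore $\kappa$. Every reachable belief is either $(1-x,x)\otimes\beta_w$ or a mixture of goal and trap. A grid for $x$, combined with the cover from (A), gives the bound.

**(C)** The preceding constructions use arbitrarily small belief entries. To avoid these, we implement (2) by *averaging* coordinates, and then carry out the averages through Bayesian conditioning.

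Consider vectors $\xi=(0,1,x,y)$ with $y\in[0,1]^I$, and let $n=|I|+3$. Initially $x=0$ and $y=u$. Define three operations that fix the first two coordinates:

- Operation $a\in\{0,1\}$ keeps $x$ and sets $y'=\lambda B_ay+(\mathbf 1-\lambda B_a\mathbf 1)x$.
- Operation $\#$ sets $x'=\beta y$ and $y'=u\cdot1+v\cdot0+(\mathbf 1-u-v)x'$.

Each new coordinate is a convex combination of old ones. Each operation $a$ is thus $\xi'=P_a\xi$ for a row-stochastic matrix $P_a$. After a word $w$ has been entered from right to left within a round, induction gives
$$y=x\mathbf 1+\lambda^{|w|}B_w\big((1-x)u-xv\big).\tag{3}$$
Operation $\#$ then performs exactly the update (2).

The POMDP has one working state for each coordinate, and a reset state. The agent observes only whether it is in a working state, reset, the goal or the trap. The initial belief is proportional to $\mathbf 1+\ell\xi$. Action $a\in\{0,1,\#\}$ moves from working state $s$ to working state $s'$ with probability $P_a(s',s)/n$. These probabilities sum to at most 1, and the remaining mass goes to reset. From reset, every action restores the initial belief. Conditioned on avoiding reset, the new belief is proportional to
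$$P_a(\mathbf 1+\ell\xi)=\mathbf 1+\ell P_a\xi.$$

Action *end* sends the state of coordinate $x$ to the goal, the state of the first coordinate to the trap, and all other working states to reset. Its odds of goal to trap are $(1+\ell x):1$, and $x\le\kappa$. Any finite sequence of operations avoids reset with positive probability and can be retried indefinitely. The value is therefore $(1+\ell\kappa)/(2+\ell\kappa)$.

Beliefs corresponding to $\xi$ and $\xi'$ are at projective distance at most $2\ell\|\xi-\xi'\|_\infty$. For fixed $w$, equation (3) describes a segment that is 1-Lipschitz in $x$ in the supremum norm. If $|w|\ge m$ or $B_w=0$, it lies within $\delta/4$ of the segment $y=x\mathbf 1$. It thus suffices to cover $\nu(\delta)$ segments at projective radius $\delta/2$, using $O(1+\ell/\delta)$ points for each. Three more points cover the reset, goal and trap beliefs. □

*Proof of Theorem 4.* We use the following result (Condon & Lipton, 1989; Madani et al., 2003). Given a rational probabilistic automaton, it is undecidable whether some word is accepted with probability greater than $3/4$ or every word is accepted with probability at most $1/4$, even when one of these is promised. We may assume a binary alphabet by coding the letters and rejecting incomplete or invalid codes. Such an automaton is a test with $v=\mathbf 1-u$, and either $\kappa>3/4$ or $\kappa\le1/4$.

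Put $\eta=d-d_0$, and choose $\lambda\le2^{-1/\eta}$ and $\ell=1$. Then $\nu(\delta)\le2^m\le2(4/\delta)^\eta$. Lemma 5 gives dimension at most $d$, with a constant depending only on $d$. The values in the two cases differ by at least $1/2$ in (A) and (B), and by at least $\ell/18$ in (C). An approximation within $1/40$ would distinguish them.

For the second statement, use (C) with the given $\ell$ and $\lambda\le\delta/8$. Then $\nu(\delta/2)\le2$, so $\delta\mathcal P(\delta)=O(\ell)$. The values again differ by at least $\ell/18$. □

### 6.2. At the Critical Dimension

We do not settle the critical case. Once logarithmic factors are allowed, a positive answer would have a consequence in number theory.

**Theorem 5.** *There is a constant $K$ with the following property. Suppose that, in one of the three settings, undiscounted goal values can be approximated within $1/40$ whenever $\mathcal C(\delta)\le K\delta^{-d_0}\ln^2(2/\delta)$ for all $\delta\in(0,1]$. Then it is decidable, for rationals $\alpha_1,\dots,\alpha_4>1$, whether*
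$$\ln\alpha_1\ln\alpha_4>\ln\alpha_2\ln\alpha_3.\tag{4}$$

To our knowledge, (4) is known to be decidable only under conjectures such as the four exponentials conjecture.

*Proof.* Construct a test that chooses uniformly among three two-state branches. Each branch dies on reading a 0 after a 1, and otherwise survives each letter with a probability that depends only on that letter and the branch. For a sufficiently small rational $t>0$, these probabilities can be chosen so that
$$f(0^i1^j)=\tfrac13t^{i+j},\qquad g(0^i1^j)=\tfrac13t^{i+j}\big(\alpha_1^{-i}\alpha_2^{j}+\alpha_3^{i}\alpha_4^{-j}\big).$$
If (4) holds, choose $j/i$ strictly between $\ln\alpha_3/\ln\alpha_4$ and $\ln\alpha_1/\ln\alpha_2$. Scaling $(i,j)$ sends $g/f$ to zero, so $\kappa=1$. If (4) fails, the two terms in parentheses cannot both be below 1, so $\kappa\le1/2$.

Only words in $0^*1^*$ have $B_w\ne0$. With $\lambda=1/2$, we get $\nu(\delta)=O(\ln^2(2/\delta))$. Apply Lemma 5 with $\ell=1$. □

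### 6.3. The Cost of a Long Horizon

Undecidability excludes running times independent of $H=1/(1-\gamma)$. For the $L^1$ metric, the same constructions indicate that a power of $H$ is necessary. We use the strong exponential time hypothesis (Impagliazzo & Paturi, 2001). It implies that, for every $c<2$, satisfiability of CNF formulas on $N$ variables cannot be decided in time $c^N$ times a polynomial in the formula size.

**Theorem 6.** *Assume this hypothesis. In settings (A) and (B), let $d>d_0$ and $0<\eta'<d-d_0$. For some constant $K$, no algorithm approximates within $1/10$ the discounted values of all POMDPs of dimension at most $d$ with constant $K$ in time $H^{\eta'}$ times a polynomial in the input size.*

*Proof.* Given a formula with $N$ variables and $k$ clauses, build a test that chooses a uniformly random clause and reads an assignment. After exactly $N$ letters, set $u=1/(3k)$ and $v=0$ if the clause is satisfied, and $u=0$ and $v=1$ otherwise. At all other lengths, both outputs vanish. Choose a rational $\lambda\le2^{-1/(d-d_0)}$ with $\lambda^{-\eta'}<2$. Apply Lemma 5, which gives dimension at most $d$ as before. Set
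$$T_0=3k(N+1)\lambda^{-N},\qquad H=100T_0.$$

If the formula is unsatisfiable, the discounted value is at most $\kappa\le1/4$. Otherwise, repeat a satisfying assignment. In (A), this reaches the goal in expected time $T_0$ and earns at least $0.99$. In (B), $\lceil9k\lambda^{-N}\rceil$ rounds give $x\ge1-e^{-3}$. Ending then takes at most $4T_0$ steps in total and earns at least $0.9$. The supposed algorithm would therefore decide satisfiability in time $(\lambda^{-\eta'})^N$ times a polynomial. □

## 7. Conclusion

We determined when covering numbers support POMDP planning independently of the horizon. In the projective metric, a cover at radius $\delta$ guarantees a normalized error of order $\delta\mathcal P(\delta)$, and no algorithm can guarantee a smaller order. Planning takes polynomial time below dimension one and is undecidable above it. The same threshold holds for unobservable POMDPs in the $L^1$ metric. With observations, no positive $L^1$ dimension is small enough.

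Our algorithms rely on a given covering bound and do not verify it. Two questions remain open. One is decidability at the critical dimension. The other is whether every finite projective dimension permits discounted planning in time polylogarithmic in the horizon, which our lower bounds do not exclude.
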